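# The Noise Floor of DP-SGD for Typical Records: An Exact Capacity Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Ertan and van Dijk showed that one epoch of Differentially Private Stochastic Gradient Descent (DP-SGD) with $M$ rounds cannot protect a worst-case record unless the noise multiplier is at least $1/\sqrt{2\ln M}$. They asked how much is gained by instance-based or distributional privacy, and by partial epochs. We give a sharp asymptotic answer. Our adversary knows the dataset and sees every update, and we average the separation $\kappa$ over the records. Consider a shuffled epoch that stops slightly early, with batch size $b$ and model dimension $d$. The noise needed to keep the average separation below $\rho/\sqrt2$, for every dataset and every loss, is given by

$$\sigma_\star^2=\frac{\rho b/d}{M^{2\rho b/d}-1},$$

with matching upper and lower bounds up to replacing $M$ by $M^{1\pm o(1)}$. For $d\gg b\ln M$ this is the worst-case floor, so the relaxation gains nothing. For smaller $d$ the floor falls exponentially. Stopping early is essential: after a complete epoch, noise $1/\sqrt{2\ln M}$ can leave every record with constant separation, even in dimension one. We also obtain the sharp law for any fixed number of epochs and for Poisson subsampling.

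## 1 Introduction

DP-SGD [1] protects training records by adding Gaussian noise to sums of clipped gradients, and this noise limits its accuracy. Ertan and van Dijk [8] proved that the noise cannot be made very small. They measure leakage by the *separation* $\kappa$, the largest distance between the $f$-DP trade-off curve [7] and the random-guessing line. For one shuffled epoch with $M$ rounds, either $\sigma\ge1/\sqrt{2\ln M}$ or $\kappa\ge(1-o(1))/\sqrt8$.

That theorem concerns one worst-case record. Its authors attribute the obstruction to the adversarial model, and propose measuring how far separation drops under instance-based or distributional notions. There is good reason to expect a drop. The records in a batch share one noisy vector, so they compete for the information it can carry. It is less clear how to quantify this competition when the dataset is arbitrary and the gradients depend on earlier updates.

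We show that it obeys a simple law. A sum of $k$ gradients observed in noise has the capacity

$$\mathsf C(k)=\frac d2\ln\Bigl(1+\frac{k}{d\sigma^2}\Bigr)$$

of a Gaussian channel. Membership is only one bit, but exposing it costs $\ln M$ nats, because the adversary must in effect locate the round in which the record was used. The number of records that can be exposed per round is therefore the largest $k\le b$ with

$$\mathsf C(k)\ \ge\ k\ln M. \tag{1}$$

Since $\mathsf C'(0)=1/(2\sigma^2)$, inequality (1) has a positive solution exactly when $\sigma<1/\sqrt{2\ln M}$. Thus the floor of [8] marks where exposure begins, and (1) describes what happens below it.

Our contributions are the following.

- For shuffling with an unused remainder, we prove (1) as an upper bound for all datasets and all adaptive gradients, and we give a matching attack (Theorem 6.1).
- We deduce the sharp distributional noise floor of an ordinary shuffled epoch (Corollary 6.2).
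- We show that leaving a small part of each epoch unused can lower the floor exponentially (Proposition 6.4).
- We prove the sharp law for Poisson subsampling (Theorem 6.5), together with an explicit bound that depends on the gradient spectrum and holds for any number of rounds (Theorem 6.6).

**Organization.** Section 2 discusses earlier work, and Sections 3 and 4 define the mechanism and the adversary. Section 5 treats a single round. Section 6 proves the main results, first for shuffling and then for Poisson subsampling. Section 7 evaluates the threshold, and Sections 8 and 9 discuss its consequences.

## 2 Related Work

The closest work is [8]. Chua et al. [5] gave worst-case lower bounds on the privacy loss of shuffling, and we use their model of adaptive batch queries. More recently, van Dijk and Ertan [19] bounded the trade-off curve of random allocation, and Dong and Özgür [6] studied the optimal sampler. These are worst-case analyses, in which the ratio $d/b$ plays no role.

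Per-instance privacy was introduced by Wang [20]. Thudi et al. [18] analyze it for DP-SGD and obtain gains when the gradients in a dataset resemble one another. Leemann et al. [10] study adversaries who know only the data distribution, using a Gaussian approximation to the batch gradient. Our upper bounds need neither similarity nor approximate normality.

Channel capacity has been used to bound the information released by noisy iterative algorithms [13]. Mutual information also underlies PAC privacy [21] and the supersample framework of [17]. Generic bounds of this kind charge a constant number of nats per membership bit, so they miss the factor $\ln M$ in (1). A logarithmic cost per coordinate does appear in the broadcast communication bounds of Braverman and Oshman [3], which are analogous in spirit to Theorem 6.6.

One round of DP-SGD is a Gaussian many-access channel [4, 14, 22], or equivalently a sparse regression problem [15, 16]. Our attack adapts the random coding and threshold decoding of that literature, especially [16]. The new ingredients are on the privacy side. Lemma 5.1 bounds partial recovery for *arbitrary* gradient vectors by the capacity of the recovered part alone. Its proof serves the same purpose as wringing in multiple-access converses [2, 9]. Lemma 6.3 controls the dependence between shuffled rounds, using the idea of revealing a varying number of extra variables, as in Montanari's pinning argument [11].

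## 3 Preliminaries

We scale the clipping threshold to one. Logarithms are natural, and $\mathrm H$, $\mathrm h$ and $I$ denote entropy, differential entropy and mutual information. For vectors $g_i$ and an index set $S$, we write $g(S)=\sum_{i\in S}g_i$.

**Scope of analysis.** There are $N$ records and $E$ epochs of $M$ rounds, so $T=EM$ rounds in total. In asymptotic statements $E$ is fixed and $M,b\to\infty$ at arbitrary relative rates. All $o(1)$ terms are uniform in $d$, in $\sigma$, and in the dataset and gradients.

### 3.1 Sampling Mechanisms in DP-SGD

**Definition 3.1 (Poisson subsampling).** Each batch $S_t$ contains each record independently with probability $q=1/M$, independently across rounds. We set $b=qN$.

**Definition 3.2 (Shuffling with remainder $r$).** Let $N=Mb+r$ with $r\ge1$. Each epoch draws a fresh uniform permutation and uses its first $M$ blocks of size $b$ as batches. The remaining records are unused in that epoch.

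### 3.2 DP-SGD Mechanism

Round $t$ releases

$$Y_t=\sum_{i\in S_t}g_{t,i}+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I_d).$$

Here $g_{t,i}$ is any measurable function of record $i$ and $Y_{<t}$ with $\|g_{t,i}\|\le1$. We call these functions the *gradient rule*. They cover all losses, step sizes and optimizers that post-process the noisy sums.

### 3.3 Capacity

The function $\mathsf C$ is increasing and concave with $\mathsf C(0)=0$, so $\mathsf C(k)/k$ is decreasing. For $\rho>0$ and $x>1$, define

$$\sigma_\star(\rho,x)^2=\frac{\rho b/d}{x^{2\rho b/d}-1}.$$

Then

$$\sigma\ge\sigma_\star(\rho,x)\iff \mathsf C(\rho b)\le\rho b\ln x, \tag{2}$$

and likewise with both inequalities reversed.

## 4 Adversarial Model

The adversary knows all the records and the gradient rule, and observes $Y=(Y_1,\dots,Y_T)$. Only the batches and the noise are secret.

Let $P$ be the law of $Y$. Let $P_{-i}$ be its law after deleting record $i$, keeping the gradient rule and the sampler parameters ($q$, or $b$ and $M$) unchanged. If $f_i$ is the trade-off function of this pair, its separation in the sense of [8] is

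$$\kappa_i=\max_\alpha\frac{1-\alpha-f_i(\alpha)}{\sqrt2}=\frac{\mathrm{TV}(P,P_{-i})}{\sqrt2}.$$

**Definition 4.1 (Average separation).** The average separation is $\bar\kappa=\frac1N\sum_i\kappa_i$.

The adversary may use a different optimal test for each record, and $\sqrt2\,\bar\kappa$ is the effective fraction of records exposed. If $\bar\kappa\to0$, then all but $o(N)$ records have trade-off curves that approach random guessing. This does not imply protection for every record.

We relax the model of [8] in two ways. We average over targets, and we do not give the adversary the partial batch sums of the other records. Neither change helps alone. With the partial sums, the attack of [8] applies to every record whose gradients have full norm. Without averaging, it applies to a dataset in which all other gradients vanish.

## 5 Hypothesis Testing in a Single Round

We first ask how many members of one batch can be identified from one noisy sum.

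### 5.1 A Converse for Arbitrary Gradients

A standard Fano argument would bound the cost of identifying $k$ records by $\mathsf C(b)$. We need $\mathsf C(k)$ instead. The difficulty is that the identified subset depends on the noise, and its gradients may be aligned with one another.

**Lemma 5.1 (Partial recovery).** Let $S$ be a uniform $b$-subset of $[n]$, or a Poisson sample of rate $b/n$. Let $\|g_i\|\le1$ and $Y=g(S)+\sigma Z$. For a list $\mathcal L=\mathcal L(Y)\subseteq[n]$, put $k=\mathbb E|S\cap\mathcal L|$ and $\lambda=\mathbb E|\mathcal L|/b$. Then, for every integer $l\ge1$,

$$k\ln\frac nb\le\Bigl(1+\frac1l\Bigr)^2\mathsf C(k)+b\bigl(3l+2+\ln(1+\lambda)\bigr). \tag{3}$$

*Proof.* Let $X=S\cap\mathcal L$, $X'=S\setminus\mathcal L$, $Y'=g(X)+\sigma Z$ and $z=b/n$. All differential entropies below are finite, since the densities are bounded and have finite second moments.

**Step 1: $X$ is close to a product distribution.** For $y>0$, the weights $y^{|U|}/(1+y)^{n'}$ form a distribution on the subsets of an $n'$-set. Gibbs' inequality therefore gives $\mathrm H(U)\le\mathbb E|U|\ln(1/y)+n'y$ for any random subset $U$. Apply this to $X'$ with $y=z$, and to $X\subseteq\mathcal L$ given $Y$ with $y=1/(1+\lambda)$:

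$$\mathrm H(X')\le(b-k)\ln\frac1z+b,\qquad \mathrm H(X\mid Y)\le b\ln(1+\lambda)+b. \tag{4}$$

Both samplers have $\mathrm H(S)\ge b\ln(1/z)$. Hence

$$\mathrm H(X)\ge\mathrm H(S)-\mathrm H(X')\ge k\ln\frac1z-b.$$

Let $\nu$ include each index independently with probability $z'=z/(1+z)$. Then

$$\mathrm{KL}(P_X\|\nu)=k\ln\frac1z+n\ln(1+z)-\mathrm H(X)\le2b. \tag{5}$$

**Step 2: A lower bound on $\mathrm h(Y')$.** By the chain rule,

$$\begin{aligned}\mathrm H(S)+\mathrm h(\sigma Z)&=\mathrm h(Y)+\mathrm H(S\mid Y)\\&\le\mathrm h(Y)+\mathrm H(X'\mid Y)+\mathrm H(X\mid Y)\\&=\mathrm H(X')+\mathrm h(Y\mid X')+\mathrm H(X\mid Y).\end{aligned}$$

Moreover $\mathrm h(Y\mid X')=\mathrm h(Y'\mid X')\le\mathrm h(Y')$. With (4), this gives

$$\mathrm h(Y')-\mathrm h(\sigma Z)\ge k\ln\frac1z-2b-b\ln(1+\lambda). \tag{6}$$

**Step 3: Describing the aligned part of $g(X)$.** Identify $X$ with its indicator vector, and let $p_i=\Pr[X_i=1\mid X_{<i}]$. Given $(S,Z)$, draw independent variables $W_i\sim\mathrm{Bin}(l,p_i)$. Their conditional law depends only on $X$. Comparing it with $\mathrm{Bin}(l,z')^{\otimes n}$ and using (5),

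$$I(W;Y')\le I(W;X)\le l\sum_i\mathbb E\,\mathrm{KL}\bigl(\mathrm{Ber}(p_i)\|\mathrm{Ber}(z')\bigr)=l\,\mathrm{KL}(P_X\|\nu)\le2lb. \tag{7}$$

Put $\Delta=\sum_i(X_i-W_i/l)g_i$. The variables $X_i-p_i$ are martingale differences. Given $X$, the variables $p_i-W_i/l$ are independent and centered. Thus

$$\mathbb E\|\Delta\|^2\le(1+1/l)\,k.$$

**Step 4: An upper bound on $\mathrm h(Y')$.** Since $S$ and $Z$ are independent,

$$I(X;Z)\le I(X;Z\mid S)\le\mathrm H(X\mid S)\le b\ln 2\le b.$$

A law with mean $v$ has divergence at least $\|v\|^2/2$ from the standard Gaussian. Hence $\mu=\mathbb E[Z\mid X]$ satisfies $\mathbb E\|\mu\|^2\le2b$. As $W$ and $Z$ are independent given $X$,

$$2\sigma\,\mathbb E\langle\Delta,Z\rangle=2\sigma\,\mathbb E\langle\Delta,\mu\rangle\le\frac1l\mathbb E\|\Delta\|^2+2lb\sigma^2.$$

Given $W$, the vector $Y'$ is a translate of $\Delta+\sigma Z$. The Gaussian maximizes entropy for a given second moment, so

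$$\mathrm h(Y'\mid W)-\mathrm h(\sigma Z)\le\frac d2\ln\Bigl(1+\frac{(1+1/l)^2k}{d\sigma^2}+\frac{2lb}d\Bigr)\le\Bigl(1+\frac1l\Bigr)^2\mathsf C(k)+lb.$$

Add (7) and compare with (6). ∎

**Corollary 5.2.** Fix $\rho>0$ and $\epsilon\in(0,1)$. Suppose that

$$n/b\ge x,\qquad \lambda\le\ln^3x,\qquad \mathsf C(\rho b)\le(1-\epsilon)\rho b\ln x.$$

Then $k\le\rho b$ once $x\ge x_0(\rho,\epsilon)$. The same is true if the setting of Lemma 5.1 holds conditionally on side information and $k,\lambda$ are averaged over that information.

*Proof.* The right side of (3) is concave in $(k,\lambda)$, so (3) survives averaging. If $k>\rho b$, then $\mathsf C(k)\le(1-\epsilon)k\ln x$. Taking $l=\lceil6/\epsilon\rceil$ gives

$$\tfrac\epsilon2\,\rho\ln x\le3l+2+\ln(1+\ln^3x),$$

which fails for large $x$. ∎

### 5.2 A Matching Decoder

**Lemma 5.3 (Decoding a batch).** Fix $\rho\in(0,1]$ and $\epsilon\in(0,1)$. Suppose $N\le2Mb$ and $\mathsf C(\rho b)\ge(1+\epsilon)\rho b\ln M$. Let $S$ be a uniform $b$-subset of $[N]$, or a Poisson sample of rate $b/N$. For every $A\subseteq[N]$ with $|A|\le\rho N$, there are vectors $\|g_i\|\le1$, vanishing outside $A$, and a decoder $\hat X(Y)\subseteq A$ such that

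$$|\hat X|\le2b,\qquad \mathbb E\,\bigl|\hat X\,\triangle\,(S\cap A)\bigr|=o(b),$$

uniformly in $A$.

*Proof.* Fix $0<\delta\le\epsilon/8$ and put $k=(1+\delta)\rho b\le 2b$.

**The codebook.** Let $\beta=1/(1+\delta)$ if $d\ge\sqrt{\ln M}$, and $\beta=1/\ln M$ otherwise. Draw independent $\tilde g_i\sim\mathcal N(0,\beta I_d/d)$ for $i\in A$. Chebyshev's inequality in the first case, and Markov's in the second, give $\Pr[\|\tilde g_i\|>1]=o(1)$. Set $g_i=\tilde g_i$ if $\|\tilde g_i\|\le1$, and $g_i=0$ otherwise.

For $1\le j\le k$, concavity gives $\mathsf C(j/(1+\delta))\ge(1+3\epsilon/4)j\ln M$. In the second case we also have $\mathsf C(\beta j)\ge\mathsf C(j)-\frac d2\ln\ln M$. In both cases, for large $M$,

$$c_j:=\mathsf C(\beta j)\ge(1+\epsilon/2)\,j\ln M. \tag{8}$$

**The decoder.** Let $\varphi_v$ be the density of $\mathcal N(0,vI_d)$. For $J\subseteq U\subseteq A$, define

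$$\imath(J,U)=\ln\frac{\varphi_{\sigma^2}(Y-\tilde g(U))}{\varphi_{\sigma^2+\beta|J|/d}(Y-\tilde g(U\setminus J))}.$$

Call $U$ *plausible* if $|U|\le k$ and $\imath(J,U)\ge(1+\epsilon/4)|J|\ln M$ for all $J\subseteq U$ with $|J|\ge\delta b$. The empty set is plausible. Let $\hat X$ be a largest plausible set.

Put $X_0=S\cap A$ and $X=\{i\in X_0:\|\tilde g_i\|\le1\}$, so that $Y=\tilde g(X)+\sigma Z$. By Chebyshev's inequality, $|X_0|\le k$ with probability $1-o(1)$. Condition on such an $S$.

**The set $X$ is plausible.** For $J\subseteq X_0$ of size $j$, put

$$\imath_J=\ln\frac{\varphi_{\sigma^2}(\sigma Z)}{\varphi_{\sigma^2+\beta j/d}(\tilde g(J)+\sigma Z)}.$$

This equals $\imath(J,X)$ whenever $J\subseteq X$. Each coordinate contributes to $\imath_J-c_j$ half the difference of the squares of two standard normals with squared correlation $1-y$, where $y=\beta j/(d\sigma^2+\beta j)$. Such a term is $\sqrt y$ times a product of two independent standard normals. Therefore, for $0<s<1$,

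$$\mathbb Ee^{-s(\imath_J-c_j)}=(1-s^2y)^{-d/2}\le(1-y)^{-s^2d/2}=e^{s^2c_j}.$$

It follows that $\Pr[\imath_J<(1-2s)c_j]\le e^{-s^2c_j}$. Take $s=\epsilon/12$. By (8) and a union bound, $X$ is plausible except with probability $2^kM^{-s^2\delta b}=o(1)$.

**Plausible sets have few false elements.** Suppose $J=U\setminus X_0$ has size $j\ge\delta b$. Then $\tilde g(J)$ is independent of $(Y,\tilde g(U\setminus J))$, so $\mathbb Ee^{\imath(J,U)}=1$. By Markov's inequality, the probability that some such $U$ is plausible is at most

$$2^k\sum_{j\ge\delta b}\binom NjM^{-(1+\epsilon/4)j}\le4^b\sum_{j\ge\delta b}\Bigl(\frac{2e}{\delta M^{\epsilon/4}}\Bigr)^j=o(1).$$

**Conclusion.** With probability $1-o(1)$, we have $|\hat X|\ge|X|$ and $|\hat X\setminus X_0|<\delta b$. On this event $|\hat X\triangle X_0|\le2\delta b+|X_0\setminus X|$, and the last term has mean $o(b)$. The error is always at most $2b+|S|$, whose second moment is $O(b^2)$. The expected error is thus at most $2\delta b+o(b)$. Fix a codebook attaining this bound, and let $\delta\to0$ sufficiently slowly. ∎

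## 6 The Noise Floor for Typical Records

**Theorem 6.1 (Capacity law for shuffled DP-SGD).** Fix $E\ge1$, $\rho\in(0,1/E]$ and $\epsilon\in(0,1)$. Consider shuffling with remainder $r\le Mb$, where $r/b\to\infty$.

(i) For every dataset and every gradient rule,

$$\boxed{\ \sigma\ge\sigma_\star\bigl(\rho,(r/b)^{1-\epsilon}\bigr)\quad\Longrightarrow\quad\bar\kappa\le\frac{Mb}N\cdot\frac{E\rho}{\sqrt2}+o(1).\ }$$

(ii) For a suitable dataset, with one linear loss per epoch,

$$\boxed{\ \sigma\le\sigma_\star\bigl(\rho,M^{1+\epsilon}\bigr)\quad\Longrightarrow\quad\bar\kappa\ge\frac{Mb}N\cdot\frac{E\rho}{\sqrt2}-o(1).\ }$$

The thresholds match whenever $r/b=M^{1-o(1)}$. This includes skipping one percent of each epoch, or a vanishing fraction such as $1/\ln M$. In the latter case $Mb/N\to1$, and the theorem covers the whole range of separations up to $1/\sqrt2$.

If the training set is itself secret, a single epoch need not stop early.

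**Corollary 6.2 (Distributional privacy).** Fix $\rho\in(0,1]$ and $\epsilon\in(0,1)$. Choose the training set as a uniformly random half of a public pool of $2Mb$ records, and run one complete shuffled epoch. Let $\mathrm{Adv}$ be the total variation distance between the transcript laws given membership and given non-membership, averaged over the pool.

- If $\sigma\ge\sigma_\star(\rho,M^{1-\epsilon})$, then $\mathrm{Adv}\le\rho+o(1)$ for every pool and gradient rule.
- If $\sigma\le\sigma_\star(\rho,M^{1+\epsilon})$, then $\mathrm{Adv}\ge\rho-o(1)$ for some pool and linear loss.

For i.i.d. data from any distribution, the same upper bound holds for the advantage in distinguishing a random training record from a fresh one, given the transcript.

*Proof.* This experiment is Definition 3.2 with $N=2Mb$ and $r=Mb$. The law given non-membership is $P_{-i}$, and $P$ is the average of the two conditional laws. Hence $\mathrm{Adv}=2\sqrt2\,\bar\kappa$, and Theorem 6.1 applies. For the last statement, draw the pool i.i.d. and reveal it to the adversary. An unused record is then a fresh sample. ∎

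### 6.1 Separation Upper Bounds for Shuffled DP-SGD

Consider one epoch and a fixed target $i$. Put $m=\lfloor r/(2b)\rfloor$ and $K=M+m$. Extend the batches to $S_1,\dots,S_K$ by taking $m$ further blocks of the permutation. These extra blocks produce no updates.

Let $Q$ be the law of the experiment without record $i$. For $s\le M$, let $P^s$ be the law of the experiment on the full dataset, conditioned on $i\in S_s$. On transcripts,

$$P=\frac{Mb}NP^{\rm in}+\frac rNQ,\qquad P^{\rm in}=\frac1M\sum_{s=1}^MP^s. \tag{9}$$

For $0\le t\le M$ and $t\le j\le K$, let $\mathcal V_{t,j}$ be the $\sigma$-field generated by $(Y_{\le t},S_{j+1},\dots,S_K)$. Define

$$L_s=\frac{dP^s}{dQ}\Big|_{\mathcal V_{s,s}}.$$

This ratio exists because the revealed blocks have the same law under both measures and the noise has positive density. It has three properties.

**(a)** It is symmetric in $S_{s+1},\dots,S_K$, since both densities are.

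**(b)** We have $\mathbb E_Q[L_s\mid\mathcal V_{s-1,s}]=1$. Indeed, under both measures, the blocks other than $S_s$ are uniform disjoint $b$-subsets of $[N]\setminus\{i\}$.

**(c)** We have $P^s(A)=\mathbb E_Q[1_AL_s]$ for every transcript event $A$. Given $\mathcal V_{s,s}$, later updates are generated in the same way under both measures.

The next lemma says that essentially all leakage comes from rounds in which $L_s$ is very large. The ratios $L_s$ depend on future batches, so the usual martingale argument does not apply.

**Lemma 6.3 (Reduction to single rounds).** For every $B>0$,

$$\mathrm{TV}(P^{\rm in},Q)\le\frac1M\sum_{s=1}^MP^s(L_s>B)+\sqrt{\frac{2B(2+\ln m)}m},$$

where the distance is between transcript laws.

*Proof.* All expectations and $L^2$ norms are under $Q$. Put

$$\tilde L_s=L_s1_{\{L_s\le B\}},\qquad\zeta_s=\tilde L_s-\mathbb E[\tilde L_s\mid\mathcal V_{s-1,s}],\qquad G_t=\frac1M\sum_{s\le t}\zeta_s.$$

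Then $\|\zeta_s\|^2\le B$, and $\zeta_s$ is symmetric in $S_{s+1},\dots,S_K$. By (b), $L_s\le L_s1_{\{L_s>B\}}+\zeta_s+1$. Define

$$v(t,j)=\bigl\|\mathbb E[G_t\mid\mathcal V_{t,j}]\bigr\|^2.$$

By (c) and Cauchy–Schwarz, for every $M\le j\le K$,

$$\mathrm{TV}(P^{\rm in},Q)\le\frac1M\sum_sP^s(L_s>B)+\sqrt{v(M,j)}. \tag{10}$$

**Step 1: The effect of one round.** For $1\le t\le j$, write

$$\mathbb E[G_t\mid\mathcal V_{t,j}]=\mathbb E[G_{t-1}\mid\mathcal V_{t-1,j}]+\Delta_1+\Delta_2,$$

where

$$\Delta_1=\mathbb E[G_{t-1}\mid\mathcal V_{t,j}]-\mathbb E[G_{t-1}\mid\mathcal V_{t-1,j}],\qquad\Delta_2=\frac1M\mathbb E[\zeta_t\mid\mathcal V_{t,j}].$$

Both terms are centered given $\mathcal V_{t-1,j}$. For $\Delta_2$ this follows from $\mathcal V_{t-1,j}\subseteq\mathcal V_{t-1,t}$. Also $\|\Delta_2\|^2\le B/M^2$.

The update $Y_t$ is a function of $Y_{<t}$, $S_t$ and independent noise. Therefore

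$$\bigl\|\mathbb E[G_{t-1}\mid\mathcal V_{t,j}]\bigr\|^2\le\bigl\|\mathbb E[G_{t-1}\mid\mathcal V_{t-1,j},S_t]\bigr\|^2=v(t-1,j-1).$$

The equality holds because exchanging $S_t$ and $S_j$ preserves both $G_{t-1}$ and the law of $(Y_{<t},S_1,\dots,S_K)$. It follows that

$$\|\Delta_1\|^2\le v(t-1,j-1)-v(t-1,j).$$

Put $x_t(h)=v(t,t+h)$. For $0\le h<m$ and any $\theta>0$, the inequality $\|\Delta_1+\Delta_2\|^2\le(1+\theta)\|\Delta_1\|^2+(1+1/\theta)\|\Delta_2\|^2$ now gives

$$x_t(h)\le x_{t-1}(h)+\theta\bigl(x_{t-1}(h)-x_{t-1}(h+1)\bigr)+\Bigl(1+\frac1\theta\Bigr)\frac B{M^2}. \tag{11}$$

**Step 2: Averaging over the number of hidden blocks.** Let $w_t=\sum_{h=0}^{m-1}x_t(h)$. Take $\theta=(h+1)/M$ in (11) and sum over $h$. Summation by parts gives

$$\sum_{h<m}(h+1)\bigl(x_{t-1}(h)-x_{t-1}(h+1)\bigr)=w_{t-1}-m\,x_{t-1}(m)\le w_{t-1}.$$

Since $m\le M$, we obtain

$$w_t\le\Bigl(1+\frac1M\Bigr)w_{t-1}+\frac BM(2+\ln m).$$

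As $w_0=0$, we have $w_M\le(e-1)B(2+\ln m)$. Some $h<m$ satisfies $x_M(h)\le w_M/m$. Use $j=M+h$ in (10). ∎

*Proof of Theorem 6.1(i).* First let $E=1$, and take $B=m/\ln^2m$. We add a subscript $i$ to show the dependence on the target.

Fix $s$ and run the experiment on the full dataset. Let $R$ be the set of records after block $K$. Condition on $Y_{<s}$ and on all of $S_1,\dots,S_K$ except $S_s$. This determines $U=S_s\cup R$, which has size at least $mb$, and $S_s$ is a uniform $b$-subset of $U$. Under this conditioning, the list

$$\mathcal L=\{i\in U:L_{s,i}>B\}$$

is a function of $Y_s$.

We compute its expected size without the conditioning. Given $i\in R$, the blocks and updates have law $Q_i$. Hence

$$\mathbb E|\mathcal L\cap S_s|=\frac bN\sum_iP^s_i(L_{s,i}>B),\qquad\mathbb E|\mathcal L\cap R|=\frac{|R|}N\sum_iQ_i(L_{s,i}>B)\le\frac rB.$$

In particular, $\mathbb E|\mathcal L|/b\le\ln^3m$ for large $m$. By (2), $\mathsf C(\rho b)\le(1-\epsilon/2)\rho b\ln m$ for large $m$. Corollary 5.2 with $x=m$ gives $\mathbb E|\mathcal L\cap S_s|\le\rho b$. Averaging Lemma 6.3 over $i$ yields

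$$\frac1N\sum_i\mathrm{TV}(P_i^{\rm in},Q_i)\le\rho+O\bigl(1/\sqrt{\ln m}\bigr).$$

By (9), this is the claim for one epoch.

For several epochs, interpolate by using record $i$ only in the first $e$ epochs, for $e=0,\dots,E$. The distance between consecutive hybrids is at most the expected distance between the two conditional laws of epoch $e$. The history in this expectation has law $P$ for every $i$. We may therefore average over $i$ inside the expectation and apply the one-epoch bound, which is uniform in the history. ∎

### 6.2 Separation Lower Bounds for Shuffled DP-SGD

*Proof of Theorem 6.1(ii).* Choose disjoint sets $A_1,\dots,A_E$ of size $\lfloor\rho N\rfloor$. In epoch $e$, give record $i$ the loss $w\mapsto\langle w,g_i\rangle$, with the vectors of Lemma 5.3 for $A_e$. Decode every round. Declare $i\in A_e$ present if $i\in\hat X_t$ for some round $t$ of epoch $e$.

Within an epoch, the events $\{i\in S_t\cap\hat X_t\}$ are disjoint. Thus

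$$\sum_{i\in A_e}P(i\text{ declared})\ge M\bigl(\rho b-o(b)\bigr).$$

Without record $i$, a single batch has the law of $S_t$ given $i\notin S_t$. This event has probability at least $1/2$, so

$$\sum_{i\in A_e}P_{-i}(i\text{ declared})\le2\sum_t\mathbb E|\hat X_t\setminus S_t|=o(Mb).$$

Subtracting and summing over epochs gives $\sum_i\mathrm{TV}(P,P_{-i})\ge EM\rho b-o(Mb)$. ∎

**Interpretation.** Suppose $r/b=M^{1-o(1)}$. If $\sigma\ge(1+\epsilon)/\sqrt{2\ln M}$, part (i) applies for every $\rho>0$, so $\bar\kappa\to0$ in every dimension. If $d\gg b\ln M$ and $r=o(N)$, noise a fixed factor below the floor can expose almost all records. If $d\asymp b\ln M$, the exposed fraction grows continuously as $\sigma$ decreases from the floor. If $d\ll b\ln M$, exposing a constant fraction requires exponentially smaller noise.

### 6.3 Complete Epochs

The remainder in Theorem 6.1 cannot be dispensed with. The case $r=1$ represents a complete epoch, since deleting the target leaves exactly $Mb$ records.

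**Proposition 6.4.** Let $E=d=r=1$ and $M\ge2$, and let $N$ be even. If $\sigma\le1/\sqrt{2\ln M}$, there is a dataset with a linear loss on which every record satisfies

$$\kappa_i\ge\frac1{\sqrt8}\Bigl(1-\frac3{\sqrt{\pi\ln M}}\Bigr).$$

*Proof.* Give half of the records gradient $1$ and the others gradient $-1$. Round each $Y_t$ to the nearest point of $b+2\mathbb Z$. All batch sums are recovered unless $|\sigma Z_t|\ge1$ for some $t$, an event of probability

$$\tau\le\frac{2M\sigma}{\sqrt{2\pi}}\,e^{-1/(2\sigma^2)}\le\frac1{\sqrt{\pi\ln M}}.$$

Subtracting the recovered sums from the total of all $N$ gradients gives the gradient of the unused record. Declare $i$ present if the result is $-g_i$. This has probability at least $(1-\tau)/2$ under $P$ and at most $\tau$ under $P_{-i}$. ∎

By contrast, if $d=1$ and one percent of the epoch is skipped, Theorem 6.1 gives $\bar\kappa\to0$ for every dataset whenever $\sigma\ge M^{-o(b)}$.

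### 6.4 Extension to Poisson Subsampling

Poisson subsampling needs no modification. It can resample records that are already exposed, so its law has a saturation phase. For $0<\rho\le1$, define

$$a_E(\rho)=\begin{cases}E\rho,&\rho\le1/(E+1),\\[2pt]1-\rho\,e^{1/\rho-1-E},&\rho>1/(E+1).\end{cases}$$

**Theorem 6.5 (Capacity law for Poisson-sampled DP-SGD).** Fix $E\ge1$, $\rho\in(0,1]$ and $\epsilon\in(0,1)$.

(i) If $\sigma\ge\sigma_\star(\rho,M^{1-\epsilon})$, then $\sqrt2\,\bar\kappa\le a_E(\rho)+o(1)$ for every dataset and gradient rule.

(ii) If $\sigma\le\sigma_\star(\rho,M^{1+\epsilon})$, then $\sqrt2\,\bar\kappa\ge a_E(\rho)-o(1)$ for some dataset and gradient rule.

*Proof.* The map $F(u)=u-\min(\rho,u)/M$ is nondecreasing and $1$-Lipschitz. Its iterates form the Euler scheme for $\dot u=-\min(\rho,u)$, so $F^{\circ T}(1)\to1-a_E(\rho)$.

(i) Let $p_{t,i}=\Pr[i\in S_t\mid Y_{\le t}]$. Given the past, deleting record $i$ amounts to conditioning on $i\notin S_t$. Bayes' rule gives

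$$\Lambda_i:=\frac{dP_{-i}}{dP}=\prod_{t=1}^T\frac{1-p_{t,i}}{1-q},\qquad\mathrm{TV}(P,P_{-i})=\mathbb E(1-\Lambda_i)_+. \tag{12}$$

Put $\theta=1/\ln M$ and $\mathcal L_t=\{i:p_{t,i}>\theta\}$. Say that $i$ is *flagged* if $i\in S_t\cap\mathcal L_t$ for some $t$. The joint density of batches and updates factorizes over rounds, so the batches are independent given $Y$, with marginals $p_{t,i}$. Writing $p'_t=p_{t,i}1_{\{p_{t,i}\le\theta\}}$, we obtain

$$\Lambda_i=\Pr[i\text{ not flagged}\mid Y]\cdot\Lambda',\qquad\Lambda'=\prod_t\frac{1-p'_t}{1-q}.$$

For $\theta\le1/2$,

$$(1-\Lambda')_+\le(-\ln\Lambda')_+\le\Bigl(\sum_t(p'_t-q)\Bigr)_++\sum_t(p'_t)^2.$$

We have $\mathbb E[p'_t\mid Y_{<t}]\le q$ and $\mathbb E(p'_t)^2\le\theta q$. The first sum is therefore bounded above by a martingale with second moment at most $E\theta$. Since $(1-xy)_+\le(1-x)+(1-y)_+$ for $x\in[0,1]$,

$$\mathrm{TV}(P,P_{-i})\le\Pr[i\text{ flagged}]+\sqrt{E\theta}+E\theta.$$

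Now $\mathbb E|\mathcal L_t|\le b/\theta$, so Corollary 5.2 gives $\mathbb E|S_t\cap\mathcal L_t|\le\rho b$. Let $u_t$ be the expected fraction of records not flagged by round $t$. Each such record enters the next batch with probability $1/M$. Hence $u_t\ge F(u_{t-1})$, and so $u_T\ge F^{\circ T}(1)$. This proves (i).

(ii) In round $t$, let $A_t$ consist of the first $\lfloor\rho N\rfloor$ records not yet declared present, or all of them if fewer remain. Use the vectors of Lemma 5.3 for $A_t$, and declare the records in $\hat X_t$ present. The random undeclared fraction $u_t$ satisfies

$$u_t=F(u_{t-1})+(\mu_t-\mu_{t-1})+o(1/M),$$

where $\mu$ is a martingale starting at zero with increments at most $2/M$ in absolute value. Consequently

$$u_t-\mu_t\le F(u_{t-1}-\mu_{t-1})+|\mu_{t-1}|/M+o(1/M).$$

Since $\mathbb E|\mu_t|\le2\sqrt T/M=o(1)$, iteration gives $\mathbb Eu_T\le F^{\circ T}(1)+o(1)$.

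Finally, $P_{-i}$ is $P$ conditioned on record $i$ never being sampled, an event of probability at least $4^{-E}$. Thus

$$\sum_iP_{-i}(i\text{ declared})\le4^E\sum_t\mathbb E|\hat X_t\setminus S_t|=o(N),$$

which proves (ii). ∎

The identity (12) also gives a bound with no asymptotics and no explicit dependence on dimension.

**Theorem 6.6 (Spectral bound).** Consider Poisson subsampling with $q=1/M$, where $M\ge3$, and any number of rounds $T$. Let $\Sigma_t=\frac1N\sum_ig_{t,i}g_{t,i}^\top$. Then

$$\frac1N\sum_i\kappa_i^2\le\frac1{4N\ln(M-1)}\sum_{t=1}^T\mathbb E\ln\det\Bigl(I_d+\frac{b\,\Sigma_t}{\sigma^2}\Bigr).$$

*Proof.* Let $\psi(y)=(1-y)_+^2$. For $y\ge0$ and $x\ge-1$,

$$\psi(y(1+x))\le\psi(y)+\psi'(y)yx+x^2.$$

For $y\le1$ this holds because $\psi'$ is $2$-Lipschitz. For $y>1$ it follows from $1-y(1+x)\le-x$. Apply it to the partial products in (12), with the conditionally centered variables $x=(q-p_{t,i})/(1-q)$. This gives

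$$2\kappa_i^2\le\mathbb E\psi(\Lambda_i)\le\sum_t\frac{\mathbb E(p_{t,i}-q)^2}{(1-q)^2}.$$

The refined Pinsker inequality [12] states that, for $q<1/2$ and all $p\in[0,1]$,

$$\mathrm{KL}\bigl(\mathrm{Ber}(p)\|\mathrm{Ber}(q)\bigr)\ge\frac{\ln((1-q)/q)}{1-2q}\,(p-q)^2.$$

Given $Y_{<t}$, the inclusion indicators are independent. Using this and the Gaussian entropy bound,

$$\sum_i\mathbb E\,\mathrm{KL}\bigl(\mathrm{Ber}(p_{t,i})\|\mathrm{Ber}(q)\bigr)\le I(S_t;Y_t\mid Y_{<t})\le\frac12\,\mathbb E\ln\det\Bigl(I_d+\frac{b\Sigma_t}{\sigma^2}\Bigr).$$

Combine the last three displays with $1-2q\le(1-q)^2$. ∎

## 7 Numerical Illustration

The table evaluates $\sigma_\star(1/2,M)$ at $M=5000$. This corresponds to one epoch and the separation level $1/\sqrt8$ considered in [8]. The entries are values of the limiting formula and are not certified guarantees at finite $M$.

| $d/b$ | $\infty$ | $100$ | $10$ | $1$ | $1/4$ |
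|---|---|---|---|---|---|
| $\sigma_\star$ | $0.242$ | $0.237$ | $0.193$ | $0.010$ | $5.7\times10^{-8}$ |

Theorem 6.6 does give finite guarantees. Suppose, for example, that the $j$-th largest eigenvalue of every $\Sigma_t$ is at most $j^{-2}$. Since $\int_0^\infty\ln(1+A/x^2)\,dx=\pi\sqrt A$, we obtain

$$\bar\kappa^2\le\frac{\pi E}{4\sigma\sqrt b\,\ln(M-1)}$$

for models of any size.

## 8 Discussion and Future Directions

**When does a weaker privacy notion help?** Put $y=\rho b/(d\sigma^2)$. The threshold equation becomes

$$2\sigma^2\ln M=\frac{\ln(1+y)}y.$$

The injected noise has energy $d\sigma^2$, whereas the sampling variance of a batch sum is at most $b$. When the former dominates, $y$ is small and the threshold is essentially the worst-case floor. In the regime where injected noise matters most, therefore, averaging over records cannot lower the floor for all datasets and losses. A gain there must use further structure, such as the spectral decay in Theorem 6.6.

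**Partial epochs.** The question in [8] of whether partial epochs can change the picture qualitatively has a positive answer for typical records. We have not determined the sharp constant for small remainders, since the two parts of Theorem 6.1 differ when $r/b=M^\gamma$ with $\gamma<1$.

**Multi-epoch behavior.** Our sharp laws keep $E$ fixed. They also leave open several *complete* shuffled epochs in the distributional setting of Corollary 6.2.

**Realistic attacks.** The one-epoch shuffling attack uses a fixed linear loss. The multi-epoch and Poisson attacks use losses that change during training. All of these attacks decode by exhaustive search, and it remains to understand how closely efficient adversaries can approach (1) on natural gradients.

## 9 Conclusion

We determined the asymptotic noise floor of DP-SGD for typical records, under Poisson subsampling and under shuffling with a remainder. Exposing a record costs $\ln M$ nats, which must be carried by the gradients of the exposed records themselves. The resulting formula recovers $1/\sqrt{2\ln M}$ in high dimension and quantifies the gain from instance-based privacy in every other regime of dimension and batch size.

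## References

[1] M. Abadi, A. Chu, I. Goodfellow, H. B. McMahan, I. Mironov, K. Talwar, L. Zhang. Deep learning with differential privacy. CCS, 2016.

[2] R. Ahlswede. An elementary proof of the strong converse theorem for the multiple-access channel. J. Combin. Inform. System Sci., 1982.

[3] M. Braverman, R. Oshman. On information complexity in the broadcast model. PODC, 2015.

[4] X. Chen, T.-Y. Chen, D. Guo. Capacity of Gaussian many-access channels. IEEE Trans. Inf. Theory, 2017.

[5] L. Chua, B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, A. Sinha, C. Zhang. How private are DP-SGD implementations? ICML, 2024.

[6] A. Dong, A. Özgür. Less random, more private: What is the optimal subsampling scheme for DP-SGD? arXiv:2605.07072, 2026.

[7] J. Dong, A. Roth, W. J. Su. Gaussian differential privacy. J. R. Stat. Soc. B, 2022.

[8] M. B. Ertan, M. van Dijk. Fundamental limitations of favorable privacy–utility guarantees for DP-SGD. arXiv:2601.10237, 2026.

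[9] S. L. Fong, V. Y. F. Tan. A proof of the strong converse theorem for Gaussian multiple access channels. IEEE Trans. Inf. Theory, 2016.

[10] T. Leemann, M. Pawelczyk, G. Kasneci. Gaussian membership inference privacy. NeurIPS, 2023.

[11] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[12] E. Ordentlich, M. J. Weinberger. A distribution dependent refinement of Pinsker's inequality. IEEE Trans. Inf. Theory, 2005.

[13] A. Pensia, V. Jog, P.-L. Loh. Generalization error bounds for noisy, iterative algorithms. ISIT, 2018.

[14] Y. Polyanskiy. A perspective on massive random-access. ISIT, 2017.

[15] G. Reeves, J. Xu, I. Zadik. The all-or-nothing phenomenon in sparse linear regression. COLT, 2019.

[16] J. Scarlett, V. Cevher. Limits on support recovery with probabilistic models: An information-theoretic framework. IEEE Trans. Inf. Theory, 2017.

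[17] T. Steinke, L. Zakynthinou. Reasoning about generalization via conditional mutual information. COLT, 2020.

[18] A. Thudi, H. Jia, C. Meehan, I. Shumailov, N. Papernot. Gradients look alike: Sensitivity is often overestimated in DP-SGD. arXiv:2307.00310, 2023.

[19] M. van Dijk, M. B. Ertan. Trade-off functions for DP-SGD with subsampling based on random allocation: Tight upper and lower bounds. arXiv:2605.06259, 2026.

[20] Y.-X. Wang. Per-instance differential privacy. J. Privacy and Confidentiality, 2019.

[21] H. Xiao, S. Devadas. PAC privacy: Automatic privacy measurement and control of data processing. CRYPTO, 2023.

[22] I. Zadik, Y. Polyanskiy, C. Thrampoulidis. Improved bounds on Gaussian MAC and sparse regression via Gaussian inequalities. ISIT, 2019.
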